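# Near-optimality of generalized low rank approximations of matrices through the singular values of a random mixture

Claude

*Autonomous unpublished manuscript*

**Summary**

The method of generalized low rank approximations of matrices (GLRAM) compresses $A_1,\dots,A_N$ with one pair of rank-$l$ projections. Computing its optimal squared error $\mathrm{OPT}_l$ is NP-hard, and the classical guarantee for the noniterative algorithms is $2\,\mathrm{OPT}_l$. We show that the loss is controlled by the singular values of a single random mixture $Z=\sum_i g_iA_i$ with complex Gaussian coefficients. Let $\tau_k$ be the expected squared error of the best rank-$k$ approximation of $Z$. First, for every data set, the noniterative algorithms at rank $l+k+p$ have squared error at most $\mathrm{OPT}_l+(1+k/p)\tau_k$. Second, we give an Eckart–Young type formula for $\mathrm{OPT}_l$, with a remainder bound whose two coefficients are best possible. Third, we bound the error of one GLRAM iteration from a random start. Consequently, these algorithms have approximation ratio tending to one as $l\to\infty$, provided that $\tau_k=o(\mathrm{OPT}_l)$ for some $k=o(l)$ and that halving the rank increases the optimal error by a bounded factor. No spectral gap is needed, and the constants do not depend on the size or number of the matrices. The first two results extend to Tucker approximation of any order.

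**KEYWORDS**

generalized low rank approximations of matrices, global optimality, higher-order singular value decomposition, random initialization, singular value decay

## 1 | INTRODUCTION

For a single matrix, the Eckart–Young theorem identifies the best low rank approximation and expresses its error through singular values. Image sets, videos and many other data consist of many matrices. GLRAM, introduced by Ye [1], approximates all of them with common left and right factors. There is no Eckart–Young theorem for this problem, which is NP-hard already at rank one [2].

Nevertheless, simple algorithms work well. Ye observed that his alternating algorithm needs very few iterations on images and is insensitive to the initial guess [1]. The two-dimensional singular value decomposition (2DSVD) [3], the noniterative algorithm NIGLRAM [4] and the simplified algorithm SGLRAM [5] omit the iteration altogether. Li and Wu [6] accelerated these methods with the randomized singular value decomposition (RSVD) [7]. In their Tables 3 and 4, the errors of NIGLRAM and SGLRAM are within about two percent of those of the full iteration.

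Much less has been proved. The squared error of 2DSVD is at most twice the optimum, by the bound for the higher-order SVD (HOSVD) [8]; see also [9]. Fahrbach and Ghadiri [10] showed that the HOSVD bound is tight in the worst case, and improving it in general was posed as a problem in [11]. Mahankali, Woodruff and Zhang [12] obtain the factor $1+\varepsilon$, either with the rank enlarged to $O(l/\varepsilon)$ or in time exponential in $l^2/\varepsilon$. The convergence analyses [13, 14] concern convergence to stationary points. The perturbation bounds in [15] assume a low rank signal that is well separated from the noise.

Li and Wu [6] looked for an explanation in the decay of singular values. Their main theoretical question was whether the matrices formed during the iteration inherit the decay of the individual images. They also bounded the distance to the optimal error in terms of angles to the unknown optimal subspaces. This suggests a further question: can singular value decay guarantee that the computed error is close to the *global* optimum?

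We show that it can, if decay is measured on the random mixture

$$Z=\sum_{i=1}^N g_iA_i,\qquad \tau_k=\mathbb E\sum_{j>k}\sigma_j(Z)^2. \tag{1}$$

Here the $g_i$ are independent standard complex Gaussian variables, with $\mathbb E|g_i|^2=1$. Let $T_l$ be the sum of the eigenvalues that 2DSVD discards on the two sides, and let $\Lambda_l=T_l-T_{l+1}$. The squared errors of 2DSVD and NIGLRAM are at most $T_l$, and the classical bound is $T_l\le2\,\mathrm{OPT}_l$. Our main result, Theorem 2, states that for every data set and all integers $k\ge0$, $p\ge1$,

$$T_{l+k+p}\le \mathrm{OPT}_l+\Big(1+\frac kp\Big)\tau_k,\qquad \tau_{2l}\le T_l-\mathrm{OPT}_l\le\Big(\sqrt{k\Lambda_l}+\sqrt{\tau_k}\Big)^2 .$$

The factor in front of the optimum is one, and the extra rank $k+p$ does not depend on $l$. Theorem 3 shows that the loss of 2DSVD is controlled by the first $l$ singular values of $Z$ alone. Theorem 4 treats one iteration from a random start, allowing inexact inner solves. Theorem 5 treats tensors of higher order.

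These bounds hold for all data, but they improve on the factor two only when their remainders are small. The typical such case is a mixture that is much more compressible than the collection. Thus a failure of the collection to inherit decay makes the optimization problem easier. For independent centered Gaussian images, the mixture may be replaced by the individual images (Corollary 1). For arbitrary data it may not (Example 1).

The idea that a generic linear combination reveals structure shared by all the $A_i$ goes back to Flanders' work on spaces of matrices of bounded rank [16]. It also underlies the noncommutative Khintchine inequalities [17]. Our basic identity is a Gaussian integration by parts for resolvents, of the kind used in random matrix theory [18]. The contribution here is the use of this identity to bound the global optimum from below.

Section 2 reviews GLRAM and the classical bound. Section 3 contains the main results and their proofs. Section 4 establishes sharpness and determines the exact order of the loss for data of mixed smoothness. Section 5 concludes. Table 1 collects the notation.

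**TABLE 1** Notation

| Notation | Description |
|---|---|
| $A_1,\dots,A_N$ | Real $r\times c$ data matrices |
| $H_L,\ H_R$ | $\sum_iA_iA_i^T$ and $\sum_iA_i^TA_i$ |
| $\sigma_j,\ \lambda_j$ | The $j$th largest singular value and eigenvalue, taken to be zero beyond the size of the matrix |
| $\mathrm{tail}_k(M)$ | $\sum_{j>k}\sigma_j(M)^2$ |
| $t_L(l),\ t_R(l)$ | $\sum_{j>l}\lambda_j(H_L)$ and $\sum_{j>l}\lambda_j(H_R)$ |
| $T_l$ | $t_L(l)+t_R(l)$ |
| $\Lambda_l$ | $\lambda_{l+1}(H_L)+\lambda_{l+1}(H_R)$ |
| $d_\nu(M)$ | $\sum_j\sigma_j(M)^2/(\sigma_j(M)^2+\nu)$, for $\nu>0$ |
| $M^*,\ M^+,\ \preceq$ | Conjugate transpose, pseudoinverse, positive semidefinite order |

## 2 | GENERALIZED LOW RANK APPROXIMATIONS OF MATRICES (GLRAM)

Let $1\le l\le\min(r,c)$. For $L\in\mathbb R^{r\times l}$ and $R\in\mathbb R^{c\times l}$ with orthonormal columns, put

$$\mathcal E(L,R)=\sum_{i=1}^N\|A_i-LL^TA_iRR^T\|_F^2,\qquad \mathrm{OPT}_l=\min_{L,R}\mathcal E(L,R).$$

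All projectors below are orthogonal. With $U=I-LL^T$ and $V=I-RR^T$, splitting each $A_i$ into four blocks gives

$$\mathcal E(L,R)=\operatorname{tr}(UH_L)+\operatorname{tr}(VH_R)-\sum_i\|UA_iV\|_F^2 . \tag{2}$$

For fixed $R$, an optimal $L$ consists of $l$ dominant left singular vectors of $G_L(R)$. For fixed $L$, an optimal $R$ is obtained in the same way from $G_R(L)$. Here

$$G_L(R)=[A_1R,\dots,A_NR],\qquad G_R(L)=[A_1^TL,\dots,A_N^TL].$$

The GLRAM algorithm [1] alternates these two steps. The randomized algorithm RGLRAM [6] performs them approximately by RSVD.

The 2DSVD takes $l$ dominant eigenvectors of $H_L$ and of $H_R$, with ties broken arbitrarily. We write $\mathrm{ERR}_l$ for its squared error. NIGLRAM takes the same $L$ and then an optimal $R$, and exact GLRAM steps never increase the error. Hence every upper bound on $\mathrm{ERR}_l$ also holds for NIGLRAM, and for GLRAM started from either method. SGLRAM is 2DSVD applied to the centered data.

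**Theorem 1** ([8]). *For every data set, $\tfrac12T_l\le\mathrm{OPT}_l\le\mathrm{ERR}_l\le T_l$.*

Indeed, the last term in (2) is nonnegative and is at most each of the two traces.

## 3 | GLOBAL ERROR BOUNDS FOR GLRAM-TYPE ALGORITHMS

The last term in (2) is the only coupling between $L$ and $R$. We show that it can exceed a quantity determined by $Z$ only if the two traces increase by at least as much.

### 3.1 | An inequality for random mixtures

For a positive semidefinite matrix $H$ and $\alpha\ge0$, define

$$\varphi_\alpha(H)=\sum_j\max\{\lambda_j(H)-\alpha,0\}=\max_{0\preceq M\preceq I}\operatorname{tr}\big(M(H-\alpha I)\big). \tag{3}$$

The maximum is over Hermitian $M$. It is attained at the spectral projector for the eigenvalues larger than $\alpha$. The function $\varphi_\alpha$ is nondecreasing in $H$, and it does not increase when $H$ is compressed to a subspace.

If $U$ is a projector whose kernel has dimension $l$, then $\lambda_j(UHU)\ge\lambda_{l+j}(H)$ by interlacing. Therefore

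$$\operatorname{tr}(UH)-\varphi_\alpha(UHU)=\sum_j\min\{\lambda_j(UHU),\alpha\}\ge\sum_{j>l}\min\{\lambda_j(H),\alpha\}. \tag{4}$$

**Lemma 1.** *Let $C_1,\dots,C_N$ be real matrices of equal size, let $C=\sum_ig_iC_i$ and let $\nu>0$. Put $X=(I+CC^*/\nu)^{-1}$ and $Y=(I+C^*C/\nu)^{-1}$. Then $\operatorname{tr}(I-X)=\operatorname{tr}(I-Y)=d_\nu(C)$, and*

$$\mathbb E\sum_i\operatorname{tr}(XC_iYC_i^T)=\nu\,\mathbb E\,d_\nu(C). \tag{5}$$

*Proof.* The first assertion follows from the SVD of $C$. The SVD also gives $I-C^*XC/\nu=Y$.

A smooth bounded function $f$ with bounded first derivatives satisfies $\mathbb E[\bar g_if]=\mathbb E[\partial_if]$, where $\partial_i$ is the Wirtinger derivative in $g_i$. We apply this to $f_i=\operatorname{tr}(XCC_i^T)$. This is permitted because $X$, $XC$ and $C^*XC$ are bounded. Since $\partial_iC=C_i$ and $\partial_iC^*=0$, we have $\partial_iX=-XC_iC^*X/\nu$. Hence

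$$\partial_if_i=\operatorname{tr}\big(XC_i(I-C^*XC/\nu)C_i^T\big)=\operatorname{tr}(XC_iYC_i^T).$$

On the other hand, $\sum_i\bar g_if_i=\operatorname{tr}(XCC^*)=\nu\,d_\nu(C)$. Taking expectations proves (5). ∎

The relation $\partial_iC^*=0$ is the reason for using complex coefficients. The data and all computed factors remain real.

**Lemma 2.** *In the setting of Lemma 1, for all $\alpha,\beta\ge0$,*

$$\sum_i\|C_i\|_F^2\le\varphi_\alpha\Big(\sum_iC_iC_i^T\Big)+\varphi_\beta\Big(\sum_iC_i^TC_i\Big)+(\alpha+\beta+\nu)\,\mathbb E\,d_\nu(C). \tag{6}$$

*Proof.* We have $0\preceq X\preceq I$, $0\preceq Y\preceq I$ and

$$\|C_i\|_F^2=\operatorname{tr}(XC_iYC_i^T)+\operatorname{tr}\big((I-X)C_iC_i^T\big)+\operatorname{tr}\big(XC_i(I-Y)C_i^T\big).$$

The last term is at most $\operatorname{tr}((I-Y)C_i^TC_i)$. Now sum over $i$. By (3), the second terms add up to at most $\varphi_\alpha(\sum_iC_iC_i^T)+\alpha\,d_\nu(C)$, and the third terms to at most $\varphi_\beta(\sum_iC_i^TC_i)+\beta\,d_\nu(C)$. Take expectations and use (5). ∎

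### 3.2 | The optimal error and the noniterative algorithms

We can now prove the main theorem.

**Theorem 2.** *For every data set and all integers $k\ge0$ and $p\ge1$,*

$$T_{l+k+p}\le\mathrm{OPT}_l+\Big(1+\frac kp\Big)\tau_k, \tag{7}$$

*and*

$$\tau_{2l}\le T_l-\mathrm{OPT}_l\le\Big(\sqrt{k\Lambda_l}+\sqrt{\tau_k}\Big)^2. \tag{8}$$

*Proof.* Let $U$ and $V$ be the complementary projectors of an optimal pair, and put $C_i=UA_iV$. Then

$$\sum_iC_iC_i^T\preceq UH_LU,\qquad \sum_iC_i^TC_i\preceq VH_RV.$$

The mixture of the $C_i$ is $UZV$, and $\sigma_j(UZV)\le\sigma_j(Z)$. Hence

$$\mathbb E\,d_\nu(UZV)\le k+\tau_k/\nu .$$

Insert (6) into (2), and apply (4) to both traces. For all $\alpha,\beta\ge0$ and $\nu>0$ this gives

$$\mathrm{OPT}_l\ge\sum_{j>l}\min\{\lambda_j(H_L),\alpha\}+\sum_{j>l}\min\{\lambda_j(H_R),\beta\}-(\alpha+\beta+\nu)\Big(k+\frac{\tau_k}\nu\Big).$$

For an integer $m\ge0$, choose $\alpha=\lambda_{l+m+1}(H_L)$ and $\beta=\lambda_{l+m+1}(H_R)$. Then

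$$\mathrm{OPT}_l\ge T_{l+m}+m\Lambda_{l+m}-(\Lambda_{l+m}+\nu)\Big(k+\frac{\tau_k}\nu\Big). \tag{9}$$

To obtain (7), take $m=k+p$ and $\nu=\tau_k/p$, or let $\nu\to0$ if $\tau_k=0$. To obtain the upper bound in (8), take $m=0$ and use

$$\inf_{\nu>0}\,(\Lambda_l+\nu)(k+\tau_k/\nu)=\Big(\sqrt{k\Lambda_l}+\sqrt{\tau_k}\Big)^2.$$

For the lower bound, let $P$ and $Q$ be the rank-$l$ projectors of 2DSVD. By (2),

$$T_l-\mathrm{OPT}_l\ge T_l-\mathrm{ERR}_l=\mathbb E\|(I-P)Z(I-Q)\|_F^2 .$$

The matrix $Z-(I-P)Z(I-Q)$ has rank at most $2l$, so the right side is at least $\tau_{2l}$. ∎

*Remark* 1. Inequality (7) resembles the expected error bound for RSVD [7], with $p$ as the oversampling parameter. Here the oversampling factor multiplies only the tail of the mixture, and not $\mathrm{OPT}_l$. Inequality (8) describes when the Eckart–Young type formula $\mathrm{OPT}_l\approx T_l$ is accurate. It is accurate if $k\Lambda_l$ and $\tau_k$ are small relative to $T_l$ for some $k$, and it cannot be accurate unless $\tau_{2l}$ is small relative to $T_l$.

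Noise may give $Z$ a long flat tail and so make $\tau_k$ large. The next theorem shows that the singular values of $Z$ beyond the $l$th are not needed to bound the loss of 2DSVD.

**Theorem 3.** *For every data set,*

$$\mathrm{ERR}_l-\mathrm{OPT}_l\le4\,\mathbb E\sum_{j=1}^l\min\{\sigma_j(Z)^2,\Lambda_l\}. \tag{10}$$

*Proof.* If $\Lambda_l=0$, then $T_l=0$ and both sides vanish. Assume that $\Lambda_l>0$, and set $\alpha=\lambda_{l+1}(H_L)$ and $\beta=\lambda_{l+1}(H_R)$. Let $U,V,P,Q$ be as in the preceding proof.

Let $U_0$ project onto $\operatorname{range}U\cap\ker P$, and let $V_0$ project onto $\operatorname{range}V\cap\ker Q$. The projectors $U_1=U-U_0$ and $V_1=V-V_0$ have rank at most $l$. By (2) and (4),

$$\mathrm{ERR}_l\le T_l-\sum_i\|U_0A_iV_0\|_F^2,$$

$$\mathrm{OPT}_l\ge T_l+\varphi_\alpha(UH_LU)+\varphi_\beta(VH_RV)-\sum_i\|UA_iV\|_F^2 .$$

With $B_i=U_1A_iV$ and $C_i=U_0A_iV_1$, subtraction gives

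$$\mathrm{ERR}_l-\mathrm{OPT}_l\le\sum_i\big(\|B_i\|_F^2+\|C_i\|_F^2\big)-\varphi_\alpha(UH_LU)-\varphi_\beta(VH_RV). \tag{11}$$

We have $\sum_iB_iB_i^T\preceq U_1H_LU_1$ and $\sum_iC_iC_i^T\preceq U_0H_LU_0$. The maximizing projectors in (3) for these two compressions have orthogonal ranges inside $\operatorname{range}U$. Testing (3) with their sum shows that

$$\varphi_\alpha\Big(\sum_iB_iB_i^T\Big)+\varphi_\alpha\Big(\sum_iC_iC_i^T\Big)\le\varphi_\alpha(UH_LU). \tag{12}$$

Next put $F_a=\sum_iVA_i^TU_aA_iV$ for $a=0,1$. Then $\sum_iB_i^TB_i=F_1$, $\sum_iC_i^TC_i=V_1F_0V_1$ and $F_0+F_1\preceq VH_RV$. Moreover, $\varphi_\beta(F_0)+\varphi_\beta(F_1)\le\varphi_\beta(F_0+F_1)$, as one sees by testing (3) with the projector onto the sum of the two maximizing subspaces. Hence

$$\varphi_\beta\Big(\sum_iB_i^TB_i\Big)+\varphi_\beta\Big(\sum_iC_i^TC_i\Big)\le\varphi_\beta(VH_RV). \tag{13}$$

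Apply Lemma 2 with $\nu=\Lambda_l$ to the $B_i$ and to the $C_i$. By (11)–(13),

$$\mathrm{ERR}_l-\mathrm{OPT}_l\le2\Lambda_l\,\mathbb E\big[d_{\Lambda_l}(U_1ZV)+d_{\Lambda_l}(U_0ZV_1)\big].$$

Both matrices on the right have rank at most $l$, and their singular values are at most those of $Z$. Since $\Lambda_lx/(x+\Lambda_l)\le\min\{x,\Lambda_l\}$ for $x\ge0$, we obtain (10). ∎

*Remark* 2. The right side of (10) can be estimated by drawing mixtures and computing $l$ singular values of each. The sampled sum lies in $[0,l\Lambda_l]$, so Hoeffding's inequality gives a confidence bound. This yields an a posteriori lower bound on $\mathrm{OPT}_l$ that needs no knowledge of the optimal subspaces.

For Gaussian data, it is enough that the individual images have decaying singular values, which is the hypothesis considered in [6].

**Corollary 1.** *Let $A_1,\dots,A_N$ be independent copies of a centered real Gaussian matrix with arbitrary covariance. For all $N\ge1$, $k\ge0$ and $p\ge1$, with expectations taken over the data,*

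$$\mathbb E\,T_{l+2k+p}\le\mathbb E\,\mathrm{OPT}_l+\Big(1+\frac{2k}p\Big)\,\mathbb E\sum_{i=1}^N\mathrm{tail}_k(A_i).$$

*Proof.* Truncating the real and imaginary parts separately gives

$$\mathrm{tail}_{2k}(Z)\le\mathrm{tail}_k(\operatorname{Re}Z)+\mathrm{tail}_k(\operatorname{Im}Z).$$

Given $g=(g_i)$, the two parts are distributed as $\|\operatorname{Re}g\|_2A_1$ and $\|\operatorname{Im}g\|_2A_1$. Since $\mathbb E\|g\|_2^2=N$, it follows that $\mathbb E\,\tau_{2k}\le N\,\mathbb E\,\mathrm{tail}_k(A_1)$. Now use (7) with $2k$ in place of $k$. ∎

### 3.3 | One iteration from a random initial guess

We turn to the iterative algorithm. Let $R_0$ be uniformly distributed among the $c\times l$ matrices with orthonormal columns, and put $W=(c/l)R_0R_0^T$. We need two standard estimates, which we derive by comparison with a Gaussian matrix, in the spirit of [19].

**Lemma 3.** *Let $\eta>0$. Let $M$ be a fixed real positive semidefinite matrix, and let $\Gamma\in\mathbb R^{c\times m}$ be fixed with orthonormal columns, $1\le m\le l$. Each of the following events has probability at most $e^{-l\eta^2/2}$:*

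$$\text{(i)}\ \ \operatorname{tr}(WM)>(1+\eta)^2\operatorname{tr}M,\qquad\text{(ii)}\ \ \lambda_{\min}(\Gamma^TW\Gamma)^{1/2}<1-\sqrt{m/l}-\eta .$$

*Proof.* Let $\Omega\in\mathbb R^{c\times l}$ have independent $\mathcal N(0,1/l)$ entries, and realize $\operatorname{range}R_0$ as $\operatorname{range}\Omega$. By rotational invariance, $W=\mathbb E[\Omega\Omega^T\mid\operatorname{range}\Omega]$. Thus $\mathbb Ef(W)\le\mathbb Ef(\Omega\Omega^T)$ for convex $f$.

For (i), assume that $\operatorname{tr}M=1$. Then $\operatorname{tr}(WM)$ is a convex combination of quantities $v^TWv$ with unit vectors $v$. Its moment generating function is therefore at most that of $\chi_l^2/l$. The Chernoff bound at $y=(1+\eta)^2$ is $\exp(-\frac l2(y-1-\ln y))\le e^{-l\eta^2/2}$.

For (ii), the function $W\mapsto\exp(-x\,\lambda_{\min}(\Gamma^TW\Gamma)^{1/2})$ is convex for $x>0$. Gordon's inequality gives $\mathbb E\,\sigma_{\min}(\Omega^T\Gamma)\ge1-\sqrt{m/l}$ [20]. A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{x(f-\mathbb Ef)}\le e^{x^2K^2/2}$ [21, Theorem 5.5]. Apply this to $f=-\sigma_{\min}(\Omega^T\Gamma)$, for which $K=l^{-1/2}$, and use Markov's inequality with $x=l\eta$. ∎

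Call a matrix $L$ with $l$ orthonormal columns *$\zeta$-accurate* for $G$ if

$$\|(I-LL^T)G\|_F^2\le(1+\zeta)\,\mathrm{tail}_l(G).$$

The exact SVD gives $\zeta=0$. RSVD achieves any prescribed $\zeta>0$ with high probability if enough power iterations are used [22].

**Theorem 4.** *Let $k\ge1$ and $0<\delta<1$, and suppose that*

$$\varepsilon=\sqrt{\frac{2k}l}+\sqrt{\frac{2\ln(6l^2/\delta)}l}<1 .$$

*Put $\rho_k=\min\{\tau_k,\sum_i\mathrm{tail}_k(A_i)\}$. With probability at least $1-\delta$ over $R_0$, the following holds. If $L_1$ is $\zeta$-accurate for $G_L(R_0)$ and $R_1$ is $\zeta$-accurate for $G_R(L_1)$, then*

$$\sqrt{\mathcal E(L_1,R_1)}\le(1-\varepsilon)^{-3}\Big(\sqrt{(1+\zeta)T_l}+2\sqrt{\rho_k}\Big). \tag{14}$$

*Proof.* Write $H=H_L$, $t_L=t_L(l)$ and

$$\widehat H=\sum_iA_iWA_i^T=\frac cl\,G_L(R_0)G_L(R_0)^T.$$

Let $\eta$ be the second summand of $\varepsilon$, and let $q=e^{-l\eta^2/2}=\delta/(6l^2)$.

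If $\rho_k=\tau_k$, let $S=Z$. Otherwise let $S=\sqrt N A_J$, with $J$ uniform on $\{1,\dots,N\}$. In both cases $S$ is taken independent of $W$, and $\mathbb E_S[SMS^*]=\sum_iA_iMA_i^T$ for every $M$. Write $S=S_k+D$, where $S_k$ is a rank-$k$ truncated SVD. Then $\mathbb E_S\|D\|_F^2=\rho_k$.

The real and imaginary parts of the rows of $S_k$ span a real subspace of dimension at most $2k$. Call $S$ *good* for $W$ if $v^TWv\ge(1-\varepsilon)^2\|v\|_2^2$ on this subspace. By Lemma 3(ii), each fixed $S$ fails to be good with probability at most $q$. Define

$$F=\operatorname{Re}\,\mathbb E_S\big[\mathbf 1_{\{S\text{ is not good}\}}SS^*\big].$$

Then $0\preceq F\preceq H$ and $\mathbb E_WF\preceq qH$.

For good $S$ and any real projector $U$, we have $\|US_kW^{1/2}\|_F\ge(1-\varepsilon)\|US_k\|_F$. Hence

$$(1-\varepsilon)\|US\|_F\le\|USW^{1/2}\|_F+\|DW^{1/2}\|_F+(1-\varepsilon)\|D\|_F .$$

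Minkowski's inequality with respect to $S$ gives, for all $U$ simultaneously,

$$(1-\varepsilon)\sqrt{\operatorname{tr}(U(H-F))}\le\sqrt{\operatorname{tr}(U\widehat H)}+\sqrt{\operatorname{tr}(W\operatorname{Re}\mathbb E_SD^*D)}+(1-\varepsilon)\sqrt{\rho_k}. \tag{15}$$

We control $F$ by a sensitivity estimate of the type used for coresets [23]. Let $P$ be a dominant rank-$l$ eigenprojector of $H$. With the convention $0/0=0$, put

$$\xi=2\operatorname{tr}(PH^+F)+2\operatorname{tr}((I-P)F)/t_L .$$

Then $\mathbb E_W\xi\le2(l+1)q$. We have

$$F\preceq2PFP+2(I-P)F(I-P),\qquad PFP\preceq\operatorname{tr}(PH^+F)\,H.$$

The second relation holds because $\operatorname{range}(PFP)\subseteq\operatorname{range}H$ and the norm of $(H^+)^{1/2}PFP(H^+)^{1/2}$ is at most its trace. If the kernel of $U$ has dimension $l$, then $t_L\le\operatorname{tr}(UH)$. For all such $U$, therefore,

$$\operatorname{tr}(UF)\le\xi\operatorname{tr}(UH). \tag{16}$$

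Consider the three events

$$\xi\le\varepsilon,\qquad\operatorname{tr}(W\operatorname{Re}\mathbb E_SD^*D)\le(1+\varepsilon)^2\rho_k,\qquad\operatorname{tr}((I-P)\widehat H)\le(1+\varepsilon)^2t_L .$$

Since $\varepsilon\ge1/l$, Markov's inequality shows that the first fails with probability at most $4l^2q$. By Lemma 3(i), each of the others fails with probability at most $q$. All three thus hold with probability at least $1-\delta$. In that case (15) and (16) give

$$(1-\varepsilon)^{3/2}\sqrt{\operatorname{tr}(UH)}\le\sqrt{\operatorname{tr}(U\widehat H)}+2\sqrt{\rho_k} \tag{17}$$

for every projector $U$ with an $l$-dimensional kernel.

Take $U=I-L_1L_1^T$. The accuracy of $L_1$ gives

$$\operatorname{tr}(U\widehat H)\le(1+\zeta)\operatorname{tr}((I-P)\widehat H)\le(1+\zeta)(1+\varepsilon)^2t_L,$$

and so

$$\sqrt{\operatorname{tr}(UH)}\le(1-\varepsilon)^{-3}\Big(\sqrt{(1+\zeta)t_L}+2\sqrt{\rho_k}\Big).$$

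Finally, $G_R(L_1)G_R(L_1)^T\preceq H_R$, so the accuracy of $R_1$ gives

$$\mathcal E(L_1,R_1)=\operatorname{tr}(UH)+\|(I-R_1R_1^T)G_R(L_1)\|_F^2\le\operatorname{tr}(UH)+(1+\zeta)t_R(l).$$

The last two estimates and the triangle inequality in $\mathbb R^2$ prove (14). ∎

*Remark* 3. The proof also addresses the inheritance question of [6] for the first iterate. On the same event,

$$(1-\varepsilon)^{3/2}\sqrt{t_L(l)}-2\sqrt{\rho_k}\le\sqrt{\tfrac cl\,\mathrm{tail}_l(G_L(R_0))}\le(1+\varepsilon)\sqrt{t_L(l)}.$$

Thus, when $\varepsilon$ and $\rho_k/t_L(l)$ are small, the rescaled matrix $G_L(R_0)$ has the tail of the whole collection $[A_1,\dots,A_N]$. It does not have the much smaller tail of the individual images.

Combining Theorems 2 and 4 gives a comparison with the global optimum at the same rank.

**Corollary 2.** *Let $T_l>0$ and $\theta=\max\{k\Lambda_l,\tau_k\}/T_l$. Then $\mathrm{ERR}_l\le T_l\le(1+8\theta)\,\mathrm{OPT}_l$. Under the assumptions of Theorem 4, with probability at least $1-\delta$,*

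$$\mathcal E(L_1,R_1)\le(1+\zeta)(1-\varepsilon)^{-6}(1+2\sqrt\theta)^2(1+8\theta)\,\mathrm{OPT}_l .$$

*In particular, consider a sequence of problems with $l\to\infty$, $\mathrm{OPT}_{\lfloor l/2\rfloor}=O(\mathrm{OPT}_l)$, and $\tau_k=o(\mathrm{OPT}_l)$ for some $k=o(l)$. Then the approximation ratios of 2DSVD and NIGLRAM tend to one. The ratio after one exact GLRAM iteration from $R_0$ tends to one in probability.*

*Proof.* By (8) and Theorem 1, $T_l-\mathrm{OPT}_l\le4\theta T_l\le8\theta\,\mathrm{OPT}_l$. The second inequality follows from (14) and $\rho_k\le\theta T_l$.

The numbers $\Lambda_j=T_j-T_{j+1}$ are nonincreasing, so

$$\Lambda_l\le2T_{\lfloor l/2\rfloor}/l. \tag{18}$$

Along the given sequence, (18) and Theorem 1 show that $\theta\to0$. We may assume that $k\ge1$, and with $\delta=1/l$ we also have $\varepsilon\to0$. ∎

### 3.4 | Tensors of higher order

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d\times N}$ with $d\ge2$. The case $N=1$ is ordinary Tucker approximation. For $\mathbf l=(l_1,\dots,l_d)$ with $l_a\le n_a$, let $\mathrm{OPT}(\mathbf l)$ be the minimum of

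$$\|\mathcal A-(P_1\otimes\cdots\otimes P_d\otimes I)\mathcal A\|_F^2$$

over projectors $P_a$ of rank $l_a$. Let $H_a$ be the $n_a\times n_a$ Gram matrix of the mode-$a$ unfolding, and put $T(\mathbf l)=\sum_a\sum_{j>l_a}\lambda_j(H_a)$. The squared error of the truncated HOSVD is at most $T(\mathbf l)$, and $T(\mathbf l)\le d\,\mathrm{OPT}(\mathbf l)$ [8].

For $a<b$, fixing all indices except the $a$th and $b$th gives a collection of $n_a\times n_b$ slices. Define $Z_{ab}$ and $\tau_k^{ab}$ from these slices as in (1).

**Theorem 5.** *Let $k\ge0$, $p\ge1$ and $m=(d-1)(k+p)$. For every tensor $\mathcal A$,*

$$T(l_1+m,\dots,l_d+m)\le\mathrm{OPT}(\mathbf l)+\Big(1+\frac kp\Big)\sum_{a<b}\tau_k^{ab},$$

*and*

$$T(\mathbf l)-\mathrm{OPT}(\mathbf l)\le\sum_{a<b}\Big(\sqrt{k\big(\lambda_{l_a+1}(H_a)+\lambda_{l_b+1}(H_b)\big)}+\sqrt{\tau_k^{ab}}\Big)^2 .$$

*Proof.* Let $U_a=I-P_a$ for optimal $P_a$, and fix $\alpha_a\ge0$ and $\nu_{ab}=\nu_{ba}>0$. For $a<b$, put $C_{ab}=U_aZ_{ab}U_b$ and $C_{ba}=C_{ab}^T$. For $a\ne b$, define

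$$K_{ab}=C_{ab}C_{ab}^*/\nu_{ab},\qquad X_{ab}=(I+K_{ab})^{-1},\qquad X_a=\Big(I+\sum_{b\ne a}K_{ab}\Big)^{-1}.$$

Since $X_a\preceq X_{ab}$,

$$\operatorname{tr}(I-X_a)=\sum_{b\ne a}\operatorname{tr}(X_aK_{ab})\le\sum_{b\ne a}d_{\nu_{ab}}(C_{ab}). \tag{19}$$

Put $Y_a=U_aX_aU_a$. It commutes with $U_a$ and satisfies $0\preceq Y_a\preceq U_a$ and $U_a-Y_a=I-X_a$. Let $U_a$ and $Y_a$ act on the $a$th mode. All these operators commute, so the scalar Bonferroni inequality gives

$$I-\prod_a(I-U_a)\succeq I-\prod_a(I-Y_a)\succeq\sum_aY_a-\sum_{a<b}Y_aY_b .$$

Evaluating the quadratic forms at $\mathcal A$, we find

$$\mathrm{OPT}(\mathbf l)\ge\sum_a\operatorname{tr}(Y_aH_a)-\sum_{a<b}\langle\mathcal A,Y_aY_b\mathcal A\rangle. \tag{20}$$

By (3) and (4),

$$\operatorname{tr}(Y_aH_a)\ge\sum_{j>l_a}\min\{\lambda_j(H_a),\alpha_a\}-\alpha_a\operatorname{tr}(I-X_a).$$

Moreover, $Y_a\otimes Y_b\preceq(U_aX_{ab}U_a)\otimes(U_bX_{ba}U_b)$ and $X_{ba}^T=(I+C_{ab}^*C_{ab}/\nu_{ab})^{-1}$. Lemma 1, applied to the slices compressed by $U_a$ and $U_b$, therefore gives

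$$\mathbb E\langle\mathcal A,Y_aY_b\mathcal A\rangle\le\nu_{ab}\,\mathbb E\,d_{\nu_{ab}}(C_{ab}).$$

Taking expectations in (20) and using (19), we obtain

$$\mathrm{OPT}(\mathbf l)\ge\sum_a\sum_{j>l_a}\min\{\lambda_j(H_a),\alpha_a\}-\sum_{a<b}(\alpha_a+\alpha_b+\nu_{ab})\Big(k+\frac{\tau_k^{ab}}{\nu_{ab}}\Big).$$

For the first assertion, take $\alpha_a=\lambda_{l_a+m+1}(H_a)$ and $\nu_{ab}=\tau_k^{ab}/p$, letting $\nu_{ab}\to0$ if $\tau_k^{ab}=0$. For the second, take $\alpha_a=\lambda_{l_a+1}(H_a)$ and optimize each $\nu_{ab}$. ∎

## 4 | EXAMPLES

The examples in this section are analytic. They show the sharpness of the bounds and describe a class of data on which the loss is of lower order.

**Example 1.** This example shows that decay of the individual images is not sufficient for arbitrary data, and that (10) is sharp up to an absolute constant. Like the constructions in [10], it exploits the greedy choice of eigenvectors.

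Let $n=l-1\ge1$, $0<h<1$, $w_1,\dots,w_n\in[0,1]$ and $w=\sum_jw_j$. Index the rows and columns by $0,\dots,2n$. For each position $(u,v)$ with weight $x$ in Table 2, include one data matrix $\sqrt x\,e_ue_v^T$.

**TABLE 2** Weights in Example 1

| Positions | Weight |
|---|---|
| $(0,0)$ | $2$ |
| $(j,j)$, $1\le j\le n$ | $w_j$ |
| $(j,0)$ and $(0,j)$, $1\le j\le n$ | $1+h-w_j$ |
| $(j,0)$ and $(0,j)$, $n<j\le2n$ | $1$ |

The matrices $H_L=H_R$ are diagonal. Their entry at index $0$ exceeds $2$, the next $n$ entries equal $1+h$, and the last $n$ equal $1$. Hence 2DSVD keeps the indices $0,\dots,n$, and

$$\mathrm{ERR}_l=T_l=2n,\qquad\Lambda_l=2.$$

Restricting to the kept columns changes only the entry of $H_L$ at index $0$, which remains at least $2$. The same holds for $H_R$. Thus the 2DSVD pair is also the output of NIGLRAM and a fixed point of GLRAM.

Keeping the indices $0,n+1,\dots,2n$ instead gives the error $2n+2nh-w$. Therefore

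$$\mathrm{ERR}_l-\mathrm{OPT}_l=T_l-\mathrm{OPT}_l\ge w-2nh. \tag{21}$$

Deleting row $0$ and column $0$ of $Z$ shows that $\tau_2\le w$. Hence the right side of (10) is at most $16+4w$, and the upper bound in (8) with $k=2$ is at most $(2+\sqrt w)^2$. Letting $h\to0$, we see that (10) is attained up to an absolute constant for every choice of the $w_j$ with $w\ge1$. Letting also $w\to\infty$, we see that $\tau_k$ in (8) cannot be multiplied by a constant smaller than one.

Now take all $w_j=1$, fix $h$ and let $n\to\infty$. By Lemma 3 and a union bound, $W_{jj}>(1-h)W_{00}$ for all $j$ with probability tending to one. On this event the first exact GLRAM step from $R_0$ selects the indices $0,\dots,n$, and all later steps do the same. The approximation ratio is then at least $2/(1+2h)$, although every data matrix has rank one.

**Example 2.** The term $k\Lambda_l$ in (8) cannot be multiplied by a constant smaller than one either. Let $a\le b$ and $l=1$. Take the matrices $e_ue_v^T$ for $1\le u\le a$ and $1\le v\le b$, together with $\sqrt{2b}\,e_0e_0^T$. Then

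$$T_1=2ab,\qquad\mathrm{OPT}_1=ab,\qquad\Lambda_1=a+b,\qquad\tau_{a+1}=0 .$$

With $k=a+1$, the upper bound in (8) reads $ab\le(a+1)(a+b)$. The ratio of the two sides tends to one when $a\to\infty$ and $b/a\to\infty$.

**Example 3.** Fix $s>0$. Let $\mathcal M_s$ consist of all data sets, with any $N$ and any $r,c\ge l$, such that

$$\sum_i\sum_{u,v\ge1}(uv)^{2s}A_i(u,v)^2\le1 .$$

The errors considered here are invariant under orthogonal changes of the row and column bases. The entries may thus be read as cosine coefficients, in which case $\mathcal M_s$ is a ball of mixed Sobolev smoothness.

**Proposition 1.** *Let $\gamma=2s/(4s+1)$. For $l\ge2$, with constants depending only on $s$,*

$$\sup_{\mathcal M_s}\mathrm{OPT}_l\asymp l^{-2s},\qquad\sup_{\mathcal M_s}\,(\mathrm{ERR}_l-\mathrm{OPT}_l)\asymp l^{-2s-\gamma}.$$

*Proof.* Keeping the first $j$ rows or columns gives $T_j\le2(j+1)^{-2s}$. This bounds $\mathrm{OPT}_l$, and (18) gives $\Lambda_l=O(l^{-2s-1})$. Deleting the first $m$ rows and columns of $Z$ gives $\tau_{2m}\le(m+1)^{-4s}$.

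Take $m=\lfloor l^{1-\gamma}\rfloor$. Since $4s(1-\gamma)=2s+\gamma$, both $2m\Lambda_l$ and $\tau_{2m}$ are $O(l^{-2s-\gamma})$. The second upper bound now follows from (8).

For the lower bounds, use Example 1 with the indices shifted by one. Take $m=\lfloor n^{1-\gamma}\rfloor$ and $h=m/(4n)$, with $w_j=1$ for $j\le m$ and $w_j=0$ otherwise. The weighted sum defining $\mathcal M_s$ is at most

$$2+8n(2n+1)^{2s}+m(m+1)^{4s}=O(l^{2s+1}).$$

Theorem 1 gives $\mathrm{OPT}_l\ge n$, and (21) gives $\mathrm{ERR}_l-\mathrm{OPT}_l\ge m/2$. Rescaling the data to lie in $\mathcal M_s$ proves both lower bounds. ∎

In particular, fix $\kappa>0$ and consider data in $\mathcal M_s$ with $\mathrm{OPT}_l\ge\kappa l^{-2s}$. Then 2DSVD and NIGLRAM have approximation ratio $1+O(l^{-\gamma})$. By Corollary 2 with $k=2\lfloor l^{1-\gamma}\rfloor$, for large $l$ one exact GLRAM iteration from a random start has ratio $1+O(l^{-\gamma/2})$ with probability at least $1-1/l$. The constants depend only on $s$ and $\kappa$.

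## 5 | CONCLUDING REMARKS

The factor two in the classical GLRAM bound, and the factor $d$ for the HOSVD, can be replaced by the factor one and an additive remainder governed by random mixtures of the data. For GLRAM, under the decay and regularity conditions of Corollary 2, the sum of the discarded eigenvalues is asymptotically the optimal error. This value is reached by the noniterative algorithms, and by one iteration from a random start.

The results do not improve the worst-case factor, which Example 1 shows to be unavoidable for these algorithms. They concern the value of the error, and they do not assert convergence of the subspaces to a global minimizer. For RGLRAM, the guarantee contains the accuracy $\zeta$ of the inner solver, which need not be small for the parameters used in [6]. We have not tested whether the image sets of [6] satisfy the decay condition; Remark 2 indicates how the bound can be evaluated on given data.
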